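# Optimal irreversible drifts for time inhomogeneous annealing dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a Gibbs-preserving perturbation of prescribed size can accelerate simulated annealing for a non-convex potential $V$ on a torus of dimension at least two. Let $\min V=0$, and let $H(x)$ be the lowest level at which $x$ can be joined to the global minimizer. The classical critical cooling constant is $\max(H-V)$. We prove that irreversible drifts with bounded entropy production lower it to exactly $\max(H/2-V)$, with the noise unchanged. We find the corresponding constant for every $L^q$ constraint with $q>1$. When it is positive, we also find the optimal convergence exponent over all cooling schedules, drifts and diffusion matrices. Both are attained by one explicit random skew-symmetric matrix field, which uses no information about the location of wells or saddles. If $V$ is Morse and the depth of each non-global well is less than the height of its bottom, annealing at temperature $C/t$ converges exponentially fast with bounded entropy production.

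## 1. Introduction

Simulated annealing looks for the global minimizer of a function $V$ by running the Langevin dynamics at a decreasing temperature $\beta(t)$. Its speed is limited by the critical depth $E_*$, the depth of the deepest non-global well. The schedule $\beta(t)=C/\log t$ succeeds for $C>E_*$ and fails for $C<E_*$ [4, 13, 15]. For finite state spaces, Catoni [2] showed that the best error probability at time $T$ is a power of $T$, and found the exponent.

Many other dynamics have the same Gibbs measures. Feng, Zuo and Li [10] analyzed time-dependent versions of them through a Hessian matrix condition. They showed that a skew-symmetric matrix depending on position and temperature improves this condition near the minimizer of a quadratic potential. They then asked which time-dependent diffusion matrix $a$ and non-gradient field $\gamma$ give the fastest convergence to the global minimizer of a non-convex function.

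This paper answers that question on the torus, at the level of exponents. The size of the coefficients must be constrained, since otherwise one can rescale time. We bound the perturbation in $L^q$ of the current Gibbs measure. For $q=2$, this covers drifts with bounded entropy production. Each constraint determines a *reduced depth* of the landscape, and we prove three results about it.

* The reduced depth gives the exact critical cooling constant (Theorem 1).
* When positive, it gives the exact optimal error exponent (Theorem 2).
* When it is negative at every non-global minimum of a Morse potential, the schedule $C/t$ gives exponential convergence (Theorem 3).

The lower bounds hold for all admissible $a$ and $\gamma$. The matching upper bounds need only a drift.

Irreversible acceleration has a long history; see [16, 19]. For temperature-independent Gibbs-preserving drifts, the Eyring–Kramers law has a better prefactor and the same exponent [18, 21]. Kinetic annealing also has critical constant $E_*$ [17, 23], and Monmarché [23] argued heuristically that no reasonable continuous dynamics should permit a faster order of cooling. Strong stirring accelerates diffusion [6]. Christie, Feng, Iyer and Novikov [5] applied this to Langevin dynamics, but left open how large the drift must be at low temperature. Further enhancing flows appear in [11, 12]. Barriers can also be lowered by increasing the noise, or the speed of the whole process, at high energy [1, 9, 20, 25]. Arbitrarily fast cooling is possible with a drift computed from the entire curve of Gibbs measures [22], although that drift does not preserve them.

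To our knowledge, the present results are the first to identify a smaller critical depth due to irreversibility alone, and to prove its optimality. Several ideas come from earlier work. Random renewal of a flow is taken from [5, 24], and moving faster at high energy from [1, 25]. The principle that a function must be rough either before or after stirring is from [6]. The flux estimate in our lower bound is related to the bounds for lifts in [3, 8]. The main new step is a dissipation inequality with the sharp exponential weight, Proposition 1. Its proof needs no mixing property of the flow.

Section 2 defines the admissible dynamics and the stirring rule. Section 3 states the theorems and derives them from two propositions, which are proved in Sections 4 and 5. Sections 6–8 treat entropy production, constant skew-symmetric matrices, and mixing at a fixed temperature.

## 2. Setting

This section introduces the class of dynamics, the proposed drift, and the quantities that govern convergence.

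### 2.1. General setting

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and let $V\in C^\infty(\mathbb T^d)$. We assume that $\min V=0$ is attained at a single point $x_*$, and that $\nabla^2V(x_*)$ is positive definite. Put $\bar V=\max V$. For a temperature $\beta>0$ we always write $\kappa=1/\beta$, and we set $\pi_\beta=Z_\beta^{-1}e^{-\kappa V}$. Then
$$c\beta^{d/2}\le Z_\beta\le1\qquad(\beta\le1).\tag{1}$$
The letters $c,K$ denote positive constants that do not depend on temperature or time.

Consider the SDE and its generator
$$dX_t=b(t,X_t)\,dt+\sqrt2\,a(t,X_t)\,dB_t,\qquad L_t=b\cdot\nabla+aa^{\mathsf T}:\nabla^2 .\tag{2}$$
The initial density is fixed and satisfies $c_0\le p_0\le1/c_0$ for some $c_0>0$. A *schedule* is a positive nonincreasing function $\beta(t)$, and we write $\pi_t=\pi_{\beta(t)}$. We assume that $\beta,a,b$ are smooth up to the endpoints on each interval of a locally finite partition of time. The matrix $a$ may be degenerate.

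Fix $q\in(1,\infty]$, $\sigma\in\mathbb R$ and $\Lambda>0$, and put $\vartheta=1-1/q$.

**Definition 1 (Admissible dynamics).** The triple $(\beta,a,b)$ is *admissible* if, at all times,

* **(A1)** $\int L_t\varphi\,d\pi_t=0$ for every smooth $\varphi$;
* **(A2)** $\big\|\,|b+\nabla V|+|aa^{\mathsf T}-\beta\mathbb I|\,\big\|_{L^q(\pi_t)}\le\Lambda e^{\sigma/\beta(t)}$.

Thus $\sigma=0$ describes a perturbation of ordinary annealing that stays bounded in $L^q$. We measure the error by
$$\mathrm{err}_\delta(t)=\mathbb P\big(V(X_t)>\delta\big).$$

### 2.2. Time dependent non-gradient directions

For a skew-symmetric matrix field $\mathsf J$, put $(\nabla\cdot\mathsf J)_i=\sum_j\partial_j\mathsf J_{ij}$ and
$$\gamma=\mathsf J\nabla V-\beta\nabla\cdot\mathsf J=-\beta e^{\kappa V}\nabla\cdot(e^{-\kappa V}\mathsf J).\tag{3}$$
Then $\nabla\cdot(\pi_\beta\gamma)=0$. Hence (A1) holds for
$$dX_t=\big(-\nabla V(X_t)-\gamma(t,X_t)\big)dt+\sqrt{2\beta(t)}\,dB_t.\tag{4}$$

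We choose $\mathsf J$ at random. Let $(\mathsf e_k)_{k\in\mathbb Z^d}$ be the real trigonometric basis. Let $\mathsf A_k$ be independent skew-symmetric matrices whose entries above the diagonal are independent and uniform on $[-1,1]$. Set
$$\Psi=\sum_ke^{-|k|}\mathsf A_k\,\mathsf e_k .$$
Every $C^r$ norm of $\Psi$ has a deterministic bound. Moreover, for every smooth skew-symmetric field $\Psi_0$ and every $\eta>0$, there is $c_1>0$ such that
$$\|c_1^{-1}\Psi-\Psi_0\|_{C^1}<\eta\quad\text{with positive probability}.\tag{5}$$
To see this, approximate $\Psi_0$ by a trigonometric polynomial and scale its coefficients into the allowed ranges. The tail of the series is uniformly small, so only finitely many $\mathsf A_k$ need to be constrained.

Let $s$ be an independent standard normal variable, and put $\xi=(s,\Psi)$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Define
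$$\mathsf J_{\beta,\xi}(x)=\beta^d\,\zeta\Big(\frac{V(x)-s}{\beta}\Big)\exp\Big(\frac{V(x)-\vartheta s+\sigma}{\beta}\Big)\Psi(x),\tag{6}$$
and let $\gamma_{\beta,\xi}$ be given by (3).

**Lemma 1.** *For $\beta\le1$ and every $\xi$, we have $\|\gamma_{\beta,\xi}\|_{L^q(\pi_\beta)}\le K\beta^{d/2}e^{\sigma\kappa}$.*

*Proof.* By (3), $|\gamma_{\beta,\xi}|\le K\beta^de^{\kappa(V-\vartheta s+\sigma)}\mathbf 1_{\{V\le s\}}$. This settles $q=\infty$. For finite $q$, it gives
$$|\gamma_{\beta,\xi}|^qe^{-\kappa V}\le(K\beta^de^{\sigma\kappa})^q\,e^{\kappa(q-1)(V-s)}\mathbf 1_{\{V\le s\}}\le(K\beta^de^{\sigma\kappa})^q.$$
Now use (1). ∎

Fix $\beta_{\rm on}\le1/2$ with $K\beta_{\rm on}^{d/2}\le\Lambda$. A *step schedule* is a schedule equal to a constant $\beta_n$ on each interval $[n,n+1)$.

**Definition 2 (Stirred dynamics).** Take a step schedule and independent copies $\xi_0,\xi_1,\dots$ of $\xi$. If $\beta_n\le\beta_{\rm on}$, use $\gamma=\gamma_{\beta_n,\xi_n}$ in (4) during the interval of length $\beta_n$ centered at $n+\frac12$. At all other times use $\gamma=0$.

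Every realization is admissible by Lemma 1. We write $\mathbf P,\mathbf E$ for probability and expectation over $(\xi_n)$. The density $p_t$ and the error $\mathrm{err}_\delta(t)$ are computed with $(\xi_n)$ fixed. "Almost surely" always refers to $\mathbf P$.

### 2.3. Reduced depth

Let $H(x)$ be the infimum of $\max V\circ\omega$ over continuous paths $\omega$ from $x$ to $x_*$. The function $H$ is continuous, and $E_*=\max(H-V)$. Define
$$D(x)=\min\{H(x),\,\vartheta H(x)-\sigma\}-V(x),\qquad D_*=\max_xD_+(x),\qquad \nu_*=\inf_{D(x)>0}\frac{V(x)}{D(x)},\tag{7}$$
where $D_+=\max(D,0)$.

Since $V$ is convex near $x_*$, there is $\delta_0>0$ such that $H=V$ on $\{V\le\delta_0\}$. In particular, $\nu_*>0$.

The motivation for (7) is as follows. A probability current $e^{-\kappa h}$ crossing level $H$ has speed $e^{\kappa(H-h)}$ on a set of mass $e^{-\kappa H}$. Its $L^q$ cost is $e^{\kappa(\vartheta H-h)}$, so (A2) allows $h=\vartheta H-\sigma$. This current empties a well of mass $e^{-\kappa V(x)}$ in time $e^{\kappa(h-V(x))}$.

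### 2.4. Lyapunov functional

Our Lyapunov functional is the variance of $p_t/\pi_t$. At a fixed temperature, write $\pi=\pi_\beta$, let $\|\cdot\|$ be the norm of $L^2(\pi)$, and put
$$\widetilde L=\beta\Delta-\nabla V\cdot\nabla,\qquad\mathcal E(f)=\beta\int|\nabla f|^2d\pi .$$
One period of the stirred dynamics acts on densities relative to $\pi$ by
$$\Phi=PS^*P,\qquad P=e^{\frac{1-\beta}{2}\widetilde L},\qquad S=e^{\beta(\widetilde L-\gamma_{\beta,\xi}\cdot\nabla)} .$$
For $\beta>\beta_{\rm on}$, take $P=e^{\widetilde L/2}$ and $S=\mathrm{Id}$ instead. The operators $P,S,S^*$ are Markov operators preserving $\pi$, so they contract every $L^r(\pi)$. Define
$$\mathrm{dis}_\xi(f)=\|f\|^2-\|\Phi f\|^2,\qquad\mathrm{Dis}(f)=\mathbf E\,\mathrm{dis}_\xi(f),\qquad\lambda(\beta)=\inf_f\frac{\mathrm{Dis}(f)}{\mathrm{Var}_\pi f}.$$

For $\beta\le1$ we have the rough bounds
$$\lambda(\beta)\ge c\beta e^{-\bar V\kappa},\qquad\|\Phi\|_{L^1(\pi)\to L^\infty}\le e^{K\kappa}.\tag{8}$$
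The first follows by comparing $\pi$ with Lebesgue measure in the Poincaré inequality. For the second, note that
$$e^{-\kappa V/2}\widetilde Le^{\kappa V/2}=\beta\Delta-\tfrac\kappa4|\nabla V|^2+\tfrac12\Delta V .$$
The zeroth-order term is bounded above uniformly in $\beta$. The Feynman–Kac formula therefore bounds the Lebesgue kernel of $P$ by $K\kappa^{d/2}e^{\bar V\kappa/2}$.

## 3. Time dependent convergence analysis

We first state the main results, and then reduce them to a dissipation estimate and a trapping estimate.

### 3.1. Main results

**Theorem 1 (Critical depth).** *Let $\beta(t)\to0$ be a schedule, and let $0<\delta\le\delta_0$.*

1. *If $\int_0^\infty e^{-\alpha/\beta(t)}dt<\infty$ for some $\alpha<D_*$, then every admissible dynamics satisfies $\liminf_{t\to\infty}\mathrm{err}_\delta(t)>0$.*
2. *If $\beta$ is a step schedule and $\int_0^\infty e^{-\alpha/\beta(t)}dt=\infty$ for some $\alpha>D_*$, then the stirred dynamics satisfies $\mathrm{err}_\delta(t)\to0$ almost surely.*
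3. *If $\beta_n=C/\log(n+2)$ with $C>D_*$, then the stirred dynamics almost surely satisfies*
$$\|p_t/\pi_t-1\|_\infty\le t^{-1+D_*/C+o(1)}.$$

**Theorem 2 (Optimal speed).** *Suppose $D_*>0$ and $0<\delta\le\delta_0$. Then*
$$\inf_{(\beta,a,b)\ \mathrm{admissible}}\mathrm{err}_\delta(T)=T^{-\nu_*+o(1)}\qquad(T\to\infty).$$
*The exponent is attained as follows. Fix $A>\nu_*/\delta$, and put $M=\lceil A\log T\rceil$ and $N=\lfloor T/M\rfloor$. Use temperature $1/j$ on $[(j-1)N,jN)$ for $1\le j\le M$, and $1/M$ afterwards. Then the stirred dynamics satisfies $\mathbf E\,\mathrm{err}_\delta(T)\le T^{-\nu_*+o(1)}$.*

**Theorem 3 (Exponential convergence).** *Suppose that $V$ is a Morse function and that $D(m)<0$ at every local minimizer $m\ne x_*$. There are constants $C_0,K$ with the following property. If $C\ge C_0$ and $\beta_n=C/(n+1)$, then the stirred dynamics almost surely satisfies*
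$$\mathrm{err}_\delta(t)\le\exp\Big(-\frac{\delta t}{2C}+o(t)\Big)\quad\text{for every }\delta>0,$$
*and $p_t\le e^{Kt/C^2}\pi_t$ for all large $t$.*

The upper bounds rest on the following estimate.

**Proposition 1 (Dissipation).**

*(a) Let $\varepsilon>0$. For all small $\beta$ there is a linear functional $\ell$, with $|\ell(f)|\le\|f\|_\infty$, such that every $f\in L^2(\pi)$ satisfies*
$$\int e^{-\kappa D_+}|f-\ell(f)|^2d\pi\le e^{\varepsilon\kappa}\,\mathrm{Dis}(f)+e^{-\kappa^{3/2}}\|f\|^2.\tag{9}$$

*(b) As $\beta\to0$, we have $\lambda(\beta)\ge e^{-(D_*+o(1))\kappa}$.*

*(c) Under the hypotheses of Theorem 3, there is $\lambda_0>0$ such that $\lambda(\beta)\ge\lambda_0$ for all small $\beta$.*

The lower bounds rest on the next one.

**Proposition 2 (Trapping).** *Let $0<\varepsilon<D(x)$. There is $\kappa_*$, depending only on $V,q,\sigma,\Lambda,x,\varepsilon$, with the following property. Consider an admissible dynamics, a number $\bar\kappa\ge\kappa_*$, and times $0\le t_0\le T$ such that*
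$$1/\beta\le\bar\kappa\ \text{ on }[0,t_0),\qquad1/\beta\ge\bar\kappa\ \text{ on }(t_0,T],\qquad\int_{t_0}^Te^{-(D(x)-\varepsilon)/\beta(t)}dt\le1.$$
*Then $\mathrm{err}_{\delta_0}(T)\ge c_0e^{-\bar\kappa(V(x)+\varepsilon)}$.*

### 3.2. Effect of cooling

For smooth $\varphi$, the function $u_t(x)=\mathbb E[\varphi(X_T)\mid X_t=x]$ is smooth in $x$, and continuous and piecewise $C^1$ in $t$. It solves $(\partial_t+L_t)u=0$. These facts follow from smooth dependence of (2) on its starting point and require no ellipticity. We call $u$ the backward solution with terminal value $\varphi$.

**Lemma 2.** *Assume (A1). Let $\mu\in\mathbb R$ and $g_t=e^{(\mu-V)/\beta(t)}$. If $w$ has the regularity just described and $0\le w\le1$, then*
$$\int g_{t_0}w_{t_0}\,dx\le\int g_Tw_T\,dx+1+\int_{t_0}^T\!\!\int g_t\,(\partial_tw+L_tw)_-\,dx\,dt .$$

*Proof.* By (A1),
$$\frac d{dt}\int g_tw_t\,dx=\int(\partial_tg_t)w_t\,dx+\int g_t(\partial_tw+L_tw)\,dx.$$
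On $\{V\le\mu\}$, the function $g_t$ is nondecreasing in $t$. On $\{V>\mu\}$, it is nonincreasing with values in $(0,1)$. The first term, together with the jumps of $\beta$, therefore contributes at least $-1$ in total. ∎

**Lemma 3.** *Consider the stirred dynamics, and write $\kappa_k=1/\beta_k$. Let $j<n$ and $\beta_j\le1$, and suppose $\lambda(\beta_k)\ge\lambda$ for $j\le k<n$. Put $\rho=\bar V(\kappa_n-\kappa_j)$. There is a random variable $R\ge0$ such that*
$$e^{-2\rho}-R\le p_t/\pi_t\le e^{2\rho}+R\quad(n\le t<n+1),\qquad\mathbf ER^2\le e^{K\kappa_n-\lambda(n-j)}.$$

*Proof.* Let $f_k=p_k/\pi_k$, and let $\Phi_k$ be the operator of period $k$. Then
$$f_{k+1}=\frac{\pi_k}{\pi_{k+1}}\Phi_kf_k,\qquad\Big|\log\frac{\pi_k}{\pi_{k+1}}\Big|\le\bar V(\kappa_{k+1}-\kappa_k).\tag{10}$$
In particular, $f_j\le c_0^{-1}e^{\bar V\kappa_j}$.

Define $\tilde f_j=f_j$ and $\tilde f_{k+1}=\Phi_k\tilde f_k$. Positivity gives $e^{-\rho}\tilde f_n\le f_n\le e^\rho\tilde f_n$, so $\int\tilde f_n\,d\pi_n\in[e^{-\rho},e^\rho]$. Since $\Phi_k$ is independent of $\tilde f_k$,
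$$\mathbf E\,\mathrm{Var}_{\pi_{k+1}}\tilde f_{k+1}\le e^{\bar V(\kappa_{k+1}-\kappa_k)}(1-\lambda)\,\mathbf E\,\mathrm{Var}_{\pi_k}\tilde f_k .$$
Iterate up to time $n-1$, and apply the second bound in (8) to the last period. This shows that $R=e^\rho\operatorname{osc}\tilde f_n$ has the stated second moment. The bounds on $p_t/\pi_t$ follow at $t=n$, and the maximum principle preserves them until $n+1$. ∎

### 3.3. Proofs of the theorems

*Proof of Theorem 1.* (1) Convergence of the integral forces $\alpha>0$. Choose $x$ with $D(x)=D_*$. Apply Proposition 2 with $\varepsilon=D_*-\alpha$, a fixed large $t_0$, and $\bar\kappa=1/\beta(t_0)$. The resulting lower bound is independent of $T$.

(2) Fix $D_*<\alpha''<\alpha'<\alpha$. Let $N_i$ be the number of $n$ with $\kappa_n\in[i,i+1)$. Since $\sum_iN_ie^{-\alpha i}=\infty$, we have $N_i\ge e^{\alpha'i}$ for infinitely many $i$. For such $i$, apply Lemma 3 between the first and last of these periods. Here $\rho\le\bar V$, and for large $i$ Proposition 1(b) allows $\lambda=e^{-\alpha''(i+1)}$. By Borel–Cantelli, almost surely $p_n\le K\pi_n$ for arbitrarily large $n$.

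Take a smooth $\varphi$ with values in $[0,1]$, equal to $0$ on $\{V\le\delta/2\}$ and to $1$ on $\{V\ge\delta\}$. Let $u$ be its backward solution from a time $T>n$. Lemma 2 with $\mu=\delta/2$ gives $\int g_nu_n\,dx\le2$. For the times $n$ just found, it follows that
$$\sup_{T>n}\mathrm{err}_\delta(T)\le2KZ_{\beta_n}^{-1}e^{-\delta\kappa_n/2}.$$
The right side tends to zero by (1).

(3) Fix $\varepsilon>0$ with $D_*+2\varepsilon<C$. For large $n$, apply Lemma 3 with
$$\lambda=(n+2)^{-(D_*+\varepsilon)/C},\qquad n-j=\lceil n^{(D_*+2\varepsilon)/C}\rceil.$$
Then $\rho=O((n-j)/n)$, and $\mathbf ER^2$ decays faster than any power of $n$. Almost surely $R\le1/n$ for all large $n$. Let $\varepsilon\to0$ along a sequence. ∎

*Proof of Theorem 2.* For the lower bound, take $0<\varepsilon<D(x)$ and put $\bar\kappa=(\log T)/(D(x)-\varepsilon)$. Let $t_0$ be the smaller of $T$ and $\inf\{t:1/\beta(t)\ge\bar\kappa\}$. For large $T$, Proposition 2 gives
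$$\mathrm{err}_\delta(T)\ge c_0T^{-(V(x)+\varepsilon)/(D(x)-\varepsilon)}$$
uniformly over admissible dynamics. Now optimize over $x$ and $\varepsilon$.

For the upper bound, put $\pi^{(0)}=p_0$ and let $\pi^{(j)}$ be the Gibbs density at temperature $1/j$. The function $f=\pi^{(j-1)}/\pi^{(j)}-1$ has mean zero under $\pi^{(j)}$, and $|f|\le K$. Let $\Phi_1,\dots,\Phi_N$ be the operators of block $j$. We claim that, uniformly in $j\le M$,
$$\mathbf E\|\Phi_N\cdots\Phi_1f\|_{L^1(\pi^{(j)})}\le T^{-\nu_*+o(1)}.\tag{11}$$
Summing (11) over the blocks and using $L^1$ contraction bounds $\mathbf E\|p_T-\pi^{(M)}\|_{L^1(dx)}$ by $T^{-\nu_*+o(1)}$. Also $\pi^{(M)}(V>\delta)\le KM^{d/2}T^{-A\delta}$. So (11) gives the stated bound in expectation, and hence for some realization.

If $j\bar V\le\frac12\log T$, then (8) gives $N\lambda(1/j)\ge T^{1/2-o(1)}$, which implies (11).

Otherwise, write $\pi=\pi^{(j)}$. Fix $\eta\in(0,1)$ and an integer $k\ge4\nu_*/\eta$, and let
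$$F=\{x:\ jD(x)>(1-\eta)\log T\}.$$
Since $V\ge\nu_*D$, we have $\pi(F)\le KM^{d/2}T^{-(1-\eta)\nu_*}$.

Put $N'=\lfloor N/k\rfloor$ and $f_i=\Phi_i\cdots\Phi_1f$. The dissipations telescope, so some deterministic $i<N'$ satisfies $\mathbf E\,\mathrm{Dis}(f_i)\le\mathbf E\|f\|^2/N'$. Let $f'$ be $\mathbf 1_{F^c}(f_i-\ell(f_i))$ minus its mean, where $\ell$ is given by (9) with $\varepsilon=\eta/(4A)$. For large $T$,
$$\mathbf E\|f'\|^2\le T^{1-\eta}\Big(\frac{KT^{\eta/4}}{N'}+e^{-j^{3/2}}\Big)\mathbf E\|f\|^2\le T^{-\eta/2}\,\mathbf E\|f\|^2 .$$
Since $f_i$ has mean zero, $f_i-f'$ equals $\mathbf 1_F(f_i-\ell(f_i))$ minus its mean. Consequently,
$$\|f_i-f'\|_{L^1(\pi)}\le4\|f\|_\infty\pi(F),\qquad\|f'\|_\infty\le4\|f\|_\infty.$$

The function $f'$ is independent of the later operators, so we can repeat this step starting from $f'$. Performing it $k$ times uses at most $N$ periods. By $L^1$ contraction, the left side of (11) is at most
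$$4^{k+1}K\pi(F)+KT^{-k\eta/4}.$$
Since $\eta$ is arbitrary, (11) follows. ∎

*Proof of Theorem 3.* Let $y_n=\mathbf E\|f_n\|^2_{L^2(\pi_n)}$, where $f_n=p_n/\pi_n$. For large $n$, equation (10) and Proposition 1(c) give
$$y_{n+1}\le e^{\bar V/C}\big(1+(1-\lambda_0)y_n\big).$$
Thus $(y_n)$ is bounded when $C$ is large. Almost surely, $\|f_n\|_{L^2(\pi_n)}\le n$ for all large $n$. Cauchy–Schwarz then gives $\mathrm{err}_\delta(t)\le n\,\pi_n(V>\delta)^{1/2}$ on $[n,n+1)$. This proves the first assertion.

For the second, use Lemma 3 with $n-j=\lceil(K+1)\kappa_n/\lambda_0\rceil$, where $K$ is the constant of that lemma. This is at most $n/2$ when $C$ and $n$ are large. Then $\mathbf ER^2\le e^{-\kappa_n}$, and $\rho\le K'n/C^2$ for large $n$ with $K'$ independent of $C$. Borel–Cantelli completes the proof. ∎

## 4. Dissipation of the stirred dynamics

We prove Proposition 1. Throughout this section $\beta\le\beta_{\rm on}$, and
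$$u=Pf,\qquad v=\Phi f.$$
The function $u$ does not depend on $\xi$. An estimate for $u$ that holds on one event of positive probability can therefore be averaged and combined with estimates obtained on other events.

### 4.1. Energy estimates

**Lemma 4.** *For every $\xi$,*
$$\mathcal E(u),\ \mathcal E(v)\le2\,\mathrm{dis}_\xi(f),\qquad\|f-u\|^2\le\mathrm{dis}_\xi(f),\qquad\|u-Sv\|^2\le4\,\mathrm{dis}_\xi(f).$$

*Proof.* We have $P=e^{\tau\widetilde L}$ with $\tau\ge1/4$. For every $g$, the spectral theorem gives
$$\mathcal E(Pg)\le2(\|g\|^2-\|Pg\|^2),\qquad\|g-Pg\|^2\le\|g\|^2-\|Pg\|^2.$$
Apply these to $g=f$ and $g=S^*u$, using $\|f\|\ge\|u\|\ge\|S^*u\|\ge\|v\|$. This proves the first three bounds, and also $\|S^*u-v\|^2\le\mathrm{dis}_\xi(f)$. Finally,
$$\|u-SS^*u\|^2=\|u\|^2-2\|S^*u\|^2+\|SS^*u\|^2\le\|u\|^2-\|S^*u\|^2\le\mathrm{dis}_\xi(f).$$
The last bound follows from the triangle inequality. ∎

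### 4.2. Transport over a barrier

The drift is exponentially fast above the level $\vartheta s-\sigma$, as long as $V<s-\beta$, and exponentially slow below that level. A particle therefore follows a streamline until it descends to that level, and then nearly stops.

**Lemma 5.** *Let $\omega:[0,1]\to\mathbb T^d$ be a smooth embedded arc, and let $h>\vartheta\max V\circ\omega-\sigma$. Suppose that, for some $r_0\in(0,1)$,*
$$V\circ\omega>h\ \text{ on }[0,r_0),\qquad V\circ\omega<h\ \text{ on }(r_0,1].$$
*Let $U$ be an open ball centered at $\omega(r_0)$. Then there are a ball $\mathsf B$ centered at $\omega(0)$, a ball $\mathsf B'\subset U$, and an event $G$ with $\mathbf P(G)>0$, all independent of $\beta$, with the following property. For small $\beta$, every $\xi\in G$, every $f$ and every $z\in\mathbb R$,*
$$\|\mathbf 1_{\mathsf B\cup\mathsf B'}(u-z)\|\le2\,\mathrm{dis}_\xi(f)^{1/2}+\|\mathbf 1_U(v-z)\|+e^{-c\kappa^2}\|v-z\|.\tag{12}$$

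*Proof.* **Step 1: the arc is a streamline.** Extend $\omega$ slightly beyond its endpoints. In a tubular neighborhood, let $\mathsf n(x)$ be the displacement of $x$ from the nearest point of the arc. Let $\mathsf w(x)$ be the velocity of the arc at that point. Set
$$\Psi_0=\frac{\mathsf w\mathsf n^{\mathsf T}-\mathsf n\mathsf w^{\mathsf T}}{d-1}$$
near $\omega([0,1])$, and extend it to the torus with a cutoff. On the arc, $\mathsf n=0$, $\nabla\cdot\mathsf n=d-1$ and $(\mathsf w\cdot\nabla)\mathsf n=0$. Hence $Y=\nabla\cdot\Psi_0$ satisfies $\omega'=Y(\omega)$.

**Step 2: the event $G$.** Choose $0<r_1<r_0<r_2<r_3\le1$ with $\omega([r_1,r_3])\subset U$. Choose $\rho,\epsilon>0$ so small that the following hold within distance $\rho$ of the indicated parts of the arc:

* $\vartheta V-\sigma<h-2\epsilon$ near $\omega([0,1])$;
* $V>h+2\epsilon$ near $\omega([0,r_1])$;
* $V<h-2\epsilon$ near $\omega([r_2,r_3])$;
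* all points near $\omega([r_1,r_3])$ belong to $U$.

Take $\eta>0$ with $3\eta e^{\mathrm{Lip}\,Y}<\rho$. By (5), for a suitable $c_1>0$ the event
$$G=\big\{|\vartheta s-\sigma-h|<\epsilon,\quad\|c_1^{-1}\nabla\cdot\Psi-Y\|_\infty<\eta\big\}$$
has positive probability. On $G$ we have $V<s-\epsilon$ within distance $\rho$ of the arc. For $\beta<\epsilon$ the cutoff in (6) equals one there, so
$$-\gamma_{\beta,\xi}=\psi\,c_1^{-1}\nabla\cdot\Psi,\qquad\psi=c_1\beta^{d+1}e^{\kappa(V-\vartheta s+\sigma)}.$$
Let $\mathsf B$ and $\mathsf B'$ be the balls of radius $\eta$ about $\omega(0)$ and $\omega(r_2)$.

**Step 3: the particle stops in $U$.** Run the diffusion that defines $S$, lifted to $\mathbb R^d$, from a point of $\mathsf B$ or $\mathsf B'$. Put $A_0=0$ in the first case and $A_0=r_2$ in the second. Define the clock
$$A_t=A_0+\int_0^t\psi(X_r)\,dr .$$
For small $\beta$, the Gaussian maximal inequality shows that
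$$\sup_{t\le\beta}\Big|\sqrt{2\beta}\,B_t-\int_0^t\nabla V(X_r)\,dr\Big|\le\eta$$
except with probability at most $e^{-2c\kappa^2}$. Suppose this bound holds.

Stop at time $\beta$, or earlier if $A_t=r_3$ or $|X_t-\omega(A_t)|=\rho$. Up to that time,
$$|X_t-\omega(A_t)|\le3\eta+(\mathrm{Lip}\,Y)\int_0^t|X_r-\omega(A_r)|\,dA_r .$$
Gronwall's inequality bounds the left side by $3\eta e^{\mathrm{Lip}\,Y}<\rho$. Thus the distance never reaches $\rho$.

While $A_t\ge r_2$, we have $\dot A_t\le c_1e^{-\epsilon\kappa}$. For small $\beta$, the clock therefore does not reach $r_3$ by time $\beta$. While $A_t\le r_1$, we have $\dot A_t\ge c_1\beta^{d+1}e^{\epsilon\kappa}$. Hence $r_1<A_\beta<r_3$, and $X_\beta\in U$.

We have shown that $S\mathbf 1_{U^c}\le e^{-2c\kappa^2}$ on $\mathsf B\cup\mathsf B'$. Now write
$$u-z=(u-Sv)+S\big(\mathbf 1_U(v-z)\big)+S\big(\mathbf 1_{U^c}(v-z)\big).$$
Use Lemma 4 for the first term and contraction for the second. For the third, use $|S(\mathbf 1_{U^c}g)|^2\le S\mathbf 1_{U^c}\cdot S(g^2)$. This proves (12). ∎

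### 4.3. Proof of Proposition 1

*Part (a).* Put $\eta=\varepsilon/8$. Write $\lesssim$ for an inequality that holds for small $\beta$ up to a factor $K\kappa^K$, with $K$ independent of $f$. Put
$$Q=\mathrm{Dis}(f)+e^{-c\kappa^2}\|f\|^2,$$
where $c>0$ may be decreased finitely many times. Let $g_{\mathsf B}$ denote the Lebesgue mean of $g$ on a ball $\mathsf B$. Fix a ball $\mathsf B_*\subset\{V<\eta\}$ centered at $x_*$, and set $\ell(f)=u_{\mathsf B_*}$.

Fix $x\ne x_*$, and put $h_0=V(x)+D_+(x)$. The points $x$ and $x_*$ lie in one component of the open set $\{V<H(x)+\eta\}$. Join them there by a smooth embedded arc $\omega$, and let $H'=\max V\circ\omega$. By Sard's theorem, $V\circ\omega$ has a regular value
$$h\in(h_0+\eta,\,h_0+2\eta).$$
Both ends of the arc lie below level $h$, and the arc makes finitely many excursions above it. By (7), $h>\min\{H',\vartheta H'-\sigma\}$. If there is an excursion, then $h<H'$, and therefore $h>\vartheta H'-\sigma$.

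Let $O=\{V<h+\eta\}$. Call two balls with closures in $O$ *linked* if
$$|u_{\mathsf B}-u_{\mathsf B'}|^2\lesssim e^{\kappa(h+3\eta)}Q\quad\text{for all }f.$$
This relation is transitive. By (1) and Lemma 4,
$$\int_O|\nabla u|^2dx\le\kappa e^{\kappa(h+\eta)}\mathcal E(u)\lesssim e^{\kappa(h+\eta)}Q.\tag{13}$$
The Poincaré inequality along a finite chain of overlapping balls shows that any two balls in the same component of $O$ are linked.

Next consider an excursion. Apply Lemma 5 to a sub-arc that begins just after the upward crossing of $h$ and ends just after the downward crossing. Choose $U$ so that $|V-h|<\eta$ on its closure. Choose the beginning close enough to the upward crossing, and shrink $\mathsf B$, so that $\overline{\mathsf B}$ lies in the component of $O$ containing that crossing.

Take $z=v_U$ in (12). We have $|z|\le Ke^{\bar V\kappa/2}\|f\|$. The Poincaré inequality on $U$ and Lemma 4 give
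$$\|\mathbf 1_U(v-z)\|^2\lesssim e^{2\eta\kappa}\,\mathrm{dis}_\xi(f).$$
Hence, on $G$,
$$|u_{\mathsf B}-u_{\mathsf B'}|^2\le Ke^{\kappa(h+\eta)}\|\mathbf 1_{\mathsf B\cup\mathsf B'}(u-z)\|^2\lesssim e^{\kappa(h+3\eta)}\big(\mathrm{dis}_\xi(f)+e^{-c\kappa^2}\|f\|^2\big).$$
The left side does not depend on $\xi$. Integrating over $G$ and dividing by $\mathbf P(G)$ shows that $\mathsf B$ and $\mathsf B'$ are linked.

Outside its excursions, the arc stays in $O$. Consequently every sufficiently small ball $\mathsf B_x$ centered at $x$ is linked to $\mathsf B_*$. Choose it so that $V+D_+\ge h_0-2\eta$ on $\mathsf B_x$. Using (13) and the Poincaré inequality once more, we obtain
$$\int_{\mathsf B_x}e^{-\kappa D_+}|u-\ell(f)|^2d\pi\lesssim e^{-\kappa(h_0-2\eta)}e^{\kappa(h+3\eta)}Q\le e^{7\eta\kappa}Q.$$
The same final bound holds on $\mathsf B_*$, directly by the Poincaré inequality. Finitely many of these balls cover the torus. Sum over them and use $\|f-u\|^2\le\mathrm{Dis}(f)$. Since $7\eta<\varepsilon$, this gives (9) for small $\beta$.

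*Part (b).* Adding a constant to $f$ does not change $\mathrm{Dis}(f)$, so assume that $f$ has mean zero. The left side of (9) is then at least $e^{-\kappa D_*}\|f\|^2$. The last term of (9) can be absorbed into it.

*Part (c).* Let $m\ne x_*$ be a local minimizer. It is strict, so $H(m)>V(m)$. The hypothesis $D(m)<0$ therefore gives $\vartheta H(m)-\sigma<V(m)$. Choose an embedded arc $\omega$ from $m$ to $x_*$ and a regular value $h$ of $V\circ\omega$ such that
$$\max\{0,\ \vartheta\max V\circ\omega-\sigma\}<h<V(m).$$
The first crossing of level $h$ is not a critical point of $V$. Surround it by a ball $U_m$ whose closure contains no local minimizer. Apply Lemma 5 to the arc stopped just after this crossing, and obtain a ball $\mathsf B_m$ centered at $m$.

Add a ball $\mathsf B_{x_*}$ centered at $x_*$. Shrink all the balls $\mathsf B_m$ so that they avoid every $U_{m'}$ and satisfy the assumptions of Lemma 6 in the Appendix. Let $\Pi$ be the orthogonal projection onto the span of their indicators.

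Since $\Pi v=0$ on $U_m$, Lemmas 4 and 6 give
$$\|\mathbf 1_{U_m}v\|^2\le\|v-\Pi v\|^2\le K\,\mathrm{dis}_\xi(f)+o(1)\|f\|^2,$$
uniformly in $\xi$. Insert this in (12) with $z=0$, and average over the corresponding event. Applying Lemma 6 to $u$ as well, we get
$$\|u-\Pi u\|^2+\sum_{m\ne x_*}\|\mathbf 1_{\mathsf B_m}u\|^2\le K\,\mathrm{Dis}(f)+o(1)\|f\|^2.$$
A bound of the same form follows for $\|u-z\mathbf 1_{\mathsf B_{x_*}}\|^2$, where $z$ is the $\pi$-mean of $u$ on $\mathsf B_{x_*}$. Since $\pi(\mathsf B_{x_*})\to1$ and $|z|\le2\|f\|$ for small $\beta$, it also holds for $\mathrm{Var}_\pi u$. For $f$ of mean zero we conclude that
$$\|f\|^2\le\mathrm{Var}_\pi u+\mathrm{Dis}(f)\le K\,\mathrm{Dis}(f)+o(1)\|f\|^2 .$$
This proves (c). ∎

## 5. Trapping of admissible dynamics

*Proof of Proposition 2.* Write $H=H(x)$ and $\eta=\varepsilon/4$. Let $\Omega$ be the component of $\{V<H\}$ containing $x$. Every $y\in\Omega$ satisfies $H(y)\ge H$, since otherwise $x$ could be joined to $x_*$ below level $H$. Thus $H(y)>V(y)$, and $\Omega\subset\{V>\delta_0\}$.

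Choose a smooth $\phi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,H-2\eta]$ and to $0$ on $[H-\eta,\infty)$. Then $\chi=\phi(V)\mathbf 1_\Omega$ is smooth and equals one near $x$. Let $u$ be the backward solution with $u_T=\chi$.

Redefine $\beta(t_0)=1/\bar\kappa$. This preserves monotonicity and does not affect the process. Put $\mu=V(x)+\eta$ and $g_t=e^{(\mu-V)/\beta(t)}$, and let $n(t)$ be the norm in (A2). The derivatives of $\chi$ are supported in $\{V\ge H-2\eta\}$. For $t>t_0$ and $\kappa=1/\beta(t)\ge1$, Hölder's inequality and $Z_\beta\le1$ give
$$\int g_t|L_t\chi|\,dx\le Ke^{-\kappa(H-V(x)-3\eta)}+Kn(t)\,e^{-\kappa(\vartheta H-V(x)-3\eta)}.\tag{14}$$
If $\kappa_*$ is large, (A2) bounds this by $\frac12e^{-\kappa(D(x)-\varepsilon)}$. Therefore
$$\int_{t_0}^T\!\!\int g_t|L_t\chi|\,dx\,dt\le\tfrac12.\tag{15}$$

The function $w=(\chi-u)^2$ takes values in $[0,1]$, vanishes at time $T$, and satisfies
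$$(\partial_t+L_t)w=2(\chi-u)L_t\chi+2|a^{\mathsf T}\nabla(\chi-u)|^2\ge-2|L_t\chi|.$$
Lemma 2 and (15) yield
$$\int g_{t_0}(\chi-u_{t_0})^2dx\le2.\tag{16}$$
On a fixed neighborhood of $x$, we have $\chi=1$ and $g_{t_0}\ge e^{\eta\bar\kappa/2}$. Since $u\ge u^2\ge\frac12\chi^2-(\chi-u)^2$, it follows that $\int g_{t_0}u_{t_0}\,dx\ge1$ when $\kappa_*$ is large.

Finally, $t\mapsto\int e^{-V/\beta(t)}u_t\,dx$ is nonincreasing, by (A1) and $V\ge0$. Hence
$$\mathrm{err}_{\delta_0}(T)\ge\int p_0u_0\,dx\ge c_0\int e^{-\bar\kappa V}u_{t_0}\,dx\ge c_0e^{-\bar\kappa\mu}.\qquad∎$$

**Remark (Cost along the trajectory).** One may prefer to impose (A2) under the law of $X_t$. The last monotonicity argument shows that this law dominates $c_0e^{-V/\beta(t)}dx$. So (14), and with it the lower bounds in Theorems 1 and 2, remain valid.

In Theorem 1(3) the two costs are asymptotically equal. In Theorem 3, one can stir with a slightly smaller $\sigma$ and take $C$ large. The bound $p_t\le e^{Kt/C^2}\pi_t$ then gives (A2) under $p_t$ for large $t$. For the upper bounds in Theorem 1(2) and Theorem 2, we claim the cost bound only under $\pi_t$.

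## 6. Example I: bounded entropy production

With its coefficients frozen at time $t$, equation (4) has the stationary entropy production rate
$$\mathrm{ep}(t)=\frac1{\beta(t)}\int|\gamma(t,x)|^2\,\pi_t(x)\,dx.$$
A bound on $\mathrm{ep}$ implies (A2) with $(q,\sigma)=(2,0)$ when $\beta\le1$. Conversely, Lemma 1 shows that the stirred dynamics with these parameters has $\mathrm{ep}\le K\beta^{d-1}$. The critical constant for bounded entropy production is therefore
$$D_*=\max_x\Big(\frac{H(x)}2-V(x)\Big).$$
This is strictly less than $E_*/2$ whenever $E_*>0$.

Suppose that $V$ is Morse and has a single non-global well, with bottom at height $v>0$ and depth $E$. The theorems give the following values.

| Constraint | Critical constant | Error at time $T$ |
|---|---|---|
| Uniformly bounded coefficients | $E$ | $T^{-v/E+o(1)}$, optimal |
| Bounded entropy production, $E>v$ | $(E-v)/2$ | $T^{-2v/(E-v)+o(1)}$, optimal |
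| Bounded entropy production, $E<v$ | $0$ | at most $e^{-cT}$ |

The first row has the classical values of [2, 15].

Theorem 1(3) also controls the Fisher information $\mathrm I_a=\beta\int|\nabla\log(p_t/\pi_t)|^2p_t\,dx$ studied in [10]. On each period, the entropy identity gives
$$\int_n^{n+1}\mathrm I_a\,dt\le\mathrm D_{\rm KL}(p_n\|\pi_n)\le\|p_n/\pi_n-1\|_\infty^2\le n^{-2+2D_*/C+o(1)}.$$

Even a finite amount of entropy production over all time changes the critical constant.

**Corollary 1.** *Let $\beta_n=C/\log(n+2)$ and $C_*=\max(H-2V)$. Consider Gibbs-preserving drifts in (4) with $\int_0^\infty\mathrm{ep}(t)\,dt<\infty$. If $C>C_*$, one of them satisfies $\|p_t/\pi_t-1\|_\infty\to0$. If $C<C_*$, all of them satisfy $\liminf\mathrm{err}_{\delta_0}(t)>0$.*

*Proof.* If $C>C_*$, stir with $q=2$ and $\sigma$ slightly less than $-C/2$. Then $D_*\le C_*/2-\sigma<C$, and $\mathrm{ep}$ is integrable by Lemma 1. Apply Theorem 1(3).

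If $C<C_*$, choose $x$ and $\eta>0$ with $H(x)-2V(x)-6\eta>C$. Use (14) with $q=2$. Its first term is integrable in time. Its second term is integrable by Cauchy–Schwarz, since $\int n(t)^2dt<\infty$. Thus (15) holds for a large $t_0$ and all $T\ge t_0$. The rest of that proof applies with $\bar\kappa=1/\beta(t_0)$. ∎

## 7. Example II: constant and variable matrices $\mathsf J$

The dependence of $\mathsf J$ on position is essential. In Section 5, $\nabla\chi=\phi'(V)\nabla V$ on $\Omega$. A drift of the form (3) therefore enters (14) only through
$$\gamma\cdot\nabla V=-\beta\,(\nabla\cdot\mathsf J)\cdot\nabla V .$$
If $\beta\,\nabla\cdot\mathsf J$ is bounded, Proposition 2 holds for (4) with $D=H-V$, however large $\mathsf J$ is.

This covers every matrix $\mathsf J(t)$ independent of $x$. It also covers $\mathsf J_0(x)/\beta(t)$, the scaling used in the example of [10, Section 5]. Such drifts can improve local convergence, but they cannot lower the critical constant or improve the classical error exponent.

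## 8. Example III: mixing at a fixed temperature

Keep $\beta$ constant. Let $t_{\rm mix}$ be the first time at which, from every starting point, the law of $X_t$ is within total variation distance $1/4$ of $\pi_\beta$.

**Corollary 2.** *If $D_*>0$, the infimum of $t_{\rm mix}$ over admissible dynamics is $e^{(D_*+o(1))/\beta}$ as $\beta\to0$. If $D_*=0$, it is at most $e^{o(1)/\beta}$. Under the hypotheses of Theorem 3, it is $O(1/\beta)$.*

*Proof.* Suppose $D(x)=D_*>0$ and $T\le e^{\kappa(D_*-\varepsilon)}$. Inequality (16), with $t_0=0$, forces $u_0\ge1/2$ at some point. Since $\int\chi\,d\pi_\beta\to0$, the process has not mixed by time $T$.

For the upper bounds, (8) bounds the kernel of each $\Phi_n$ relative to $\pi_\beta$ by $e^{K\kappa}$. The same bound holds for its Hilbert–Schmidt norm. Apply the variance contraction to the images under $\Phi_1$ of an orthonormal basis of mean-zero functions. On that subspace,
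$$\mathbf E\|\Phi_N\cdots\Phi_1\|_{\rm HS}^2\le e^{2K\kappa}(1-\lambda(\beta))^{N-1}.$$
The relative density at time one is at most $e^{K\kappa}$ from every starting point. Hence $t_{\rm mix}\le K'\kappa/\lambda(\beta)$ with $\mathbf P$-probability tending to one. Now use Proposition 1. ∎

For $q=\infty$ and $\sigma\ge0$, we have $D_*=(E_*-\sigma)_+$. If $E_*>0$, the threshold amplitude of a drift giving subexponential mixing is therefore $e^{(E_*+o(1))/\beta}$. For the potentials considered here, this determines the size of drift asked about in [5]. In particular, the polynomial amplitude suggested heuristically there is not sufficient.

## 9. Discussion

The reduced depth (7) determines the best cooling constant and the best polynomial error exponent for a given size of the coefficients. A skew-symmetric drift attains both, so changing the diffusion matrix within the same constraint gives no further gain in these exponents.

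The results concern continuous time on a compact state space, and the lower bounds use monotonicity of the schedule. Theorem 1 does not decide the borderline case $C=D_*$. The constants depend on the landscape and the dimension, in particular through the probabilities $\mathbf P(G)$ in Lemma 5. The optimal drift is also exponentially large on a set of exponentially small Gibbs measure. A numerical method would need adaptive steps, and we make no claim about its computational cost.

## Appendix

We use the following classical fact about the Witten Laplacian; see [14] and [7, Chapter 11]. If $V$ is a Morse function on $\mathbb T^d$ with $k$ local minimizers, there is $c>0$ such that, for small $\beta$, the operator $-\widetilde L$ has exactly $k$ eigenvalues in $[0,c)$, counted with multiplicity. Those references treat the unitarily equivalent operator
$$\beta^{-1}\big(-\beta^2\Delta+\tfrac14|\nabla V|^2-\tfrac\beta2\Delta V\big).$$

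**Lemma 6.** *Let $V$ be Morse. Take disjoint balls $\mathsf B_m$ centered at its local minimizers, such that $m$ is the only minimizer of $V$ on $\overline{\mathsf B}_m$. Let $\Pi$ be the orthogonal projection in $L^2(\pi_\beta)$ onto the span of the indicators $\mathbf 1_{\mathsf B_m}$. Then, uniformly in $g\in H^1$ as $\beta\to0$,*
$$\|g-\Pi g\|^2\le K\mathcal E(g)+o(1)\|g\|^2 .$$

*Proof.* Let $\Pi'$ be the spectral projection of $-\widetilde L$ for $[0,c)$. Then $\|g-\Pi'g\|^2\le\mathcal E(g)/c$.

Choose $\chi_m\in C_c^\infty(\mathsf B_m)$ equal to one near $m$. Laplace's method shows that $\mathcal E(\chi_m)$ and $\|\chi_m-\mathbf 1_{\mathsf B_m}\|^2$ are both $o(\pi_\beta(\mathsf B_m))$. The $k$ orthonormal functions $\mathbf 1_{\mathsf B_m}/\|\mathbf 1_{\mathsf B_m}\|$ thus lie within distance $o(1)$ of the range of $\Pi'$. That range has dimension $k$, so $\|\Pi-\Pi'\|\to0$. The claim follows. ∎
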